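# How Many Bootstrap Votes Does an Edge Need? A Sharp Threshold for Learning Mixed Graphical Models Without Irrepresentability

Claude

*Autonomous unpublished manuscript*

**Abstract**
Estimated biological networks are often reported after bootstrap voting, which keeps an edge only if nearly all resampled fits select it. We determine what voting does in high dimensions for regularized pseudo-likelihood estimation of several mixed graphical models, with the lasso as a special case. Under a short-range dependence condition, we find the exact exponent of the probability that a resampled fit omits each edge. This gives a finite critical exponent $\gamma_*$. For signals of order $\sqrt{\log p/n}$, unanimous voting over $p^\gamma$ resamples recovers every class-specific graph if $\gamma>\gamma_*$, and fails if $\gamma<\gamma_*$. Irrepresentability is not needed, and the sample size may be polylogarithmic in $p$. A fixed cutoff such as 95% corresponds to $\gamma=0$ and can leave a constant proportion of false edges. For the lasso, polynomially many resamples can be necessary at every penalty level and under every data-independent reweighting scheme.

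**Keywords** Bootstrap · Data integration · Irrepresentability · Pseudo-likelihood · Stability selection

## 1 Introduction

Regulatory networks link features of different types, such as mutations, copy numbers and expression counts. Mixed graphical models describe these networks through node conditional distributions from exponential families [3, 8, 21]. When several biological conditions are observed, joint penalties let their networks share information [5]. Liu and Zhang [10] combined the two ideas in a pseudo-likelihood (PL) estimator with a hierarchical group penalty. Their consistency theorem assumes irrepresentability and a sufficiently small joint penalty. For fixed constants, its range of admissible penalties is nonempty only if $n\gtrsim p^4\log p$. The cancer networks they report come from a further step, which that theorem does not cover: an edge is kept if more than 95 of 100 bootstrap fits select it.

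Voting of this kind is widespread. Bach [1] proved that, in fixed dimension, intersecting bootstrap lasso supports is consistent without irrepresentability. His high-dimensional extension [2] first reduces the dimension by a separate lasso step. Meinshausen and Bühlmann [13] and Shah and Samworth [18] bounded the errors of stability selection, and the consistency theorem of [13] uses randomized penalty weights. Nouraie et al. [16] instead perturb the design. Li et al. [9] estimated false discovery rates from selection frequencies, and Obuchi and Kabashima [17] approximated these frequencies by the replica method. Thresholding [14] and nonconvex penalties [11] avoid irrepresentability by changing the estimator, and Lyu et al. [12] add a correction step after cross-validation. To our knowledge, it has remained unknown whether plain resampling overcomes irrepresentability when $p\gg n$, and how many votes this takes.

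In this paper, we answer both questions for models with short-range dependence. A resampled fit omits an edge with probability $p^{-\rho^2+o(1)}$, where $\rho$ is an explicit distance. We deduce that polynomially many votes recover all class-specific graphs, for any fixed ratio of joint to separate penalty, and we identify the critical exponent. A separate lower bound shows that the polynomial cost cannot be avoided by changing the penalty level or the resample size.

Section 2 describes the model and the voting rule. Assumptions and results are given in Sect. 3, and two examples are worked out in Sect. 4. Section 5 discusses the scope of the results. All proofs are in the Appendix.

## 2 Bootstrap Voting for Multiple Mixed Graphical Models

### 2.1 Pairwise Exponential Model

Let $V=\{1,\dots,p\}$, and let $R\subseteq V$ be a nonempty set of modeled nodes. The other nodes are covariates. Write $\mathcal P$ for the set of unordered pairs that meet $R$. There are $K$ independent classes, with $K$ fixed, and $n$ independent observations per class.

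In class $k$, the vector $X^{(k)}$ of scalar sufficient statistics has, given the covariates, a density proportional to

$$\exp\Big\{\sum_{r\in R}\theta_r^{(k)}x_r+\sum_{\{r,s\}\in\mathcal P}\theta_{rs}^{(k)}x_rx_s\Big\}$$

with respect to a product of known base measures. The choice $R=V$ gives a mixed graphical model, and $|R|=1$ gives generalized linear regression.

Given the other nodes, node $r\in R$ follows an exponential family with a strictly convex log-partition function $A_r$. We write its natural parameter as

$$\phi_r^{(k)}=\theta_r^{(k)}+\sum_{s\ne r}\theta_{rs}^{(k)}\bar X_s^{(k)},\qquad \bar X=X-\mathbb EX .$$

Centering only reparametrizes the node potentials and does not change any edge estimate.

A *block* $e$ is a singleton in $R$ or a pair in $\mathcal P$, and $\theta_e\in\mathbb R^K$ collects its parameters across classes. An *edge coordinate* is $j=(e,k)$ with $e\in\mathcal P$. It is *null* if the true parameter has $\theta^*_j=0$.

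### 2.2 Pseudo-likelihood and the Voting Rule

With one observation from each class, the negative log-PL is

$$\ell(\theta;X)=\sum_{k}\sum_{r\in R}\big\{A_r(\phi_r^{(k)})-X_r^{(k)}\phi_r^{(k)}\big\}.$$

Let $L$ be its sample average. After constant weights are absorbed, the estimator of [10] is

$$\hat\theta=\arg\min_\theta\ L(\theta)+\sum_{e\in\mathcal P}\big(\lambda_1\|\theta_e\|_1+\lambda_2\|\theta_e\|_2\big).\tag{1}$$

A *resample* is drawn independently in each class by one of two schemes. The bootstrap draws $n$ observations with replacement. Half-sampling gives each observation weight $0$ or $2$, independently and with equal probability. Our results are the same for both.

A superscript $\circ$ marks resampled quantities, and $\mathbb P^\circ$ is probability given the data. Any convention may be used when a minimizer is missing or not unique. The omission probability of coordinate $j$ is

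$$\pi_j=\mathbb P^\circ(\hat\theta_j^\circ=0).$$

The voting rule fits (1) to $B$ independent resamples. It keeps $j$ if at most $\tau$ of the fits set it to zero, where $0\le\tau<B$ is an integer. The *exponent* of the rule is

$$\gamma=\lim_{p\to\infty}\frac{\log\{B/(\tau+1)\}}{\log p}\in[0,\infty).$$

Unanimity over $p^\gamma$ resamples has exponent $\gamma$. A fixed percentage cutoff below 100% has exponent $0$, however large $B$ is.

## 3 Consistency of Edge Recovery by Voting

### 3.1 Assumptions

Limits are taken as $p\to\infty$, and $c,C$ denote positive constants independent of $p$. Define

$$\xi=\nabla\ell(\theta^*;X),\qquad \Gamma=\operatorname{Cov}(\xi),\qquad Q=\mathbb E\nabla^2\ell(\theta^*;X),\qquad \delta=\sqrt{2\log p/n}.$$

We take $(\lambda_1,\lambda_2)=\delta a$, where $a=(a_1,a_2)$ lies in a fixed compact set $\mathcal A\subset(0,\infty)\times[0,\infty)$. Put $\underline a=\min_{\mathcal A}(a_1+a_2)$.

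**Assumption 1** (*Tails and smoothness*) Each $X_s^{(k)}$ has sub-exponential norm at most $C$. Almost surely, $A_r$ is finite and $|A_r''|+|A_r'''|\le C$ within distance $c$ of the true natural parameter.

**Assumption 2** (*Bounded eigenvalues*) The eigenvalues of $Q$ and $\Gamma$ lie in $[c,C]$, and those of each $\operatorname{Cov}(X^{(k)})$ are at most $C$. We write $\mu=\lambda_{\min}(Q)$.

The smoothness condition holds for binary nodes, truncated Poisson nodes, and Gaussian nodes with known bounded conditional variance. It also holds for Poisson nodes whose natural parameter is bounded above, and for exponential nodes whose natural parameter is bounded away from zero.

**Assumption 3** (*Short-range information*) There are a pseudometric on $V$ and a constant $\kappa>0$ such that, with $h(e,f)$ the Hausdorff distance between blocks,

$$\max_e\sum_f \exp\{-\kappa h(e,f)\}\le C,\qquad \max_e\sum_f\|Q_{ef}\|_{\rm op}\big[\exp\{\kappa h(e,f)\}-1\big]\le\mu/2 .$$

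**Assumption 4** (*Sample size*) The union of the $K$ graphs has maximum degree at most $d$, where $d\ge1$. Every edge coordinate of $\xi$ has variance at most a constant $\sigma^2$. For some fixed $\epsilon_0>0$,

$$D^2\log^{10}p\le n\le p^C,\qquad D=d+p^{\,1+\epsilon_0-\underline a^2/(2\sigma^2)} .$$

Here $D$ bounds the order of the degrees in a resampled fit. If $\underline a>\sqrt2\,\sigma$, then $n\ge 4d^2\log^{10}p$ meets the lower bound.

Assumption 3 does not require weak interactions. It follows from decay of correlations at any exponential rate, however slow.

**Proposition 1** *Suppose Assumption 1 holds and $Q\succeq cI$. Suppose $V$ has a pseudometric with the following properties:*

1. *True edges have bounded length.*
2. *For every $t>0$, $\max_r\sum_s\exp\{-t\operatorname{dist}(r,s)\}\le C_t$.*
3. *In each class, $|\operatorname{Cov}(f_1(X_I),f_2(X_J))|\le C_m\exp\{-c_m\operatorname{dist}(I,J)\}$ whenever $|I|,|J|\le m$ and $|f_1|,|f_2|\le1$.*

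*Then Assumptions 2 and 3 hold.*

This covers exponentially mixing models on lattices. It also covers networks of independent bounded-size modules with interactions of any fixed strength. Irrepresentability can fail in such models (Sect. 4.2).

### 3.2 Edge Selection Results

The results are expressed through a deterministic quadratic problem. Put $\vartheta=\theta^*/\delta$ and define

$$U(g)=\arg\min_u\ \tfrac12(u-\vartheta)^\top Q(u-\vartheta)+g^\top u+P(u),\tag{2}$$

where $P(u)=\sum_{e\in\mathcal P}(a_1\|u_e\|_1+a_2\|u_e\|_2)$. For an edge coordinate $j$, let

$$\rho_j(g)=\min\{|y|_\Gamma:\ U_j(g+y)=0\},\qquad |y|_\Gamma=(y^\top\Gamma^{-1}y)^{1/2}.$$

Thus $\rho_j$ is the size of the smallest change in the score that removes $j$. The observed normalized score is $\hat g=\nabla L(\theta^*)/\delta$.

**Theorem 1** (Omission probabilities) *Under Assumptions 1–4, for every fixed $A>0$,*

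$$\sup_{a\in\mathcal A}\max_j\left|\min\Big\{\frac{\log(1/\pi_j)}{\log p},A\Big\}-\min\{\rho_j(\hat g)^2,A\}\right|\to0$$

*in probability. Also $\sup_{a}\|\hat\theta/\delta-U(\hat g)\|_\infty\to0$ in probability, and for every $g$,*

$$c|U_j(g)|\le\rho_j(g)\le C\big\{|U_j(g)|+\sqrt{a_2|U_j(g)|}\big\}.\tag{3}$$

When $\lambda_2=0$ and $\gamma>0$, voting therefore acts on each coordinate like a threshold on the original fit, at a level of order $\sqrt{\gamma\log p/n}$. False coefficients produced by shrinkage bias have order $\sqrt{\log p/n}$. This is why their removal takes polynomially many resamples.

For fixed $a$ and $t\ge0$, define

$$m_j(t)=\inf\{|x|_\Gamma:\rho_j(x)>t\},\qquad F(t)=\sum_{j\ \rm null}p^{-m_j(t)^2},\qquad \gamma_*=\sup\{t^2:F(t)\ge1\},\tag{4}$$

with $\sup\emptyset=0$. The number $\gamma_*$ is deterministic and may depend on $p$.

**Theorem 2** (Consistency and the critical exponent) *Under Assumptions 1–4 there are constants $\gamma_0,C_0$ with the following properties. Consider a voting rule with exponent $\gamma$, and suppose every non-null edge coordinate satisfies*

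$$|\theta_j^*|\ge C_0\sqrt{(1+\gamma)\log p/n}.\tag{5}$$

1. *Consistency. If $\gamma>\gamma_0$, voting recovers all $K$ graphs exactly with probability tending to one. This holds for any choice of $a\in\mathcal A$ made from the original data.*
2. *Sharp threshold. For fixed $a$,*
$$\max_{j\ \rm null}\rho_j(0)^2\le\gamma_*\le C .$$
*If $\gamma>\limsup\gamma_*$, voting recovers all $K$ graphs with probability tending to one. If $\gamma<\liminf\gamma_*$, it keeps a false edge with probability tending to one, whether or not (5) holds.*

Part 1 allows cross-validation, with or without the one-standard-error rule, over any grid in $\delta\mathcal A$. The ratio $\lambda_2/\lambda_1$ may be an arbitrarily large constant. Strong joint modeling is thus compatible with exact recovery of class-specific edges.

Part 2 shows the limits of a fixed cutoff. If the noiseless solution $U(0)$ has a null coordinate bounded away from zero, then $\liminf\gamma_*>0$ by (3). Every rule with exponent zero then fails.

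In fixed dimension, the link between bootstrap probabilities and distances to a boundary is the "problem of regions" of Efron and Tibshirani [6]. Sums of powers of $p$ as in (4) appear in phase diagrams for variable selection [7]. The main work here is to reduce a resampled nonlinear fit with up to order $p^2$ parameters to problems of bounded dimension. The reduction must hold for all edges at once, and on events of polynomially small probability.

### 3.3 A Lower Bound for All Penalties and Resampling Schemes

Bach's fixed-dimensional result uses a penalty of order $n^{-1/2}$, which is smaller than ours. One might hope that a smaller penalty, or a smaller resample, would avoid the polynomial cost.

Consider the linear model

$$Y=\sum_{s\in S}\beta_sX_s+\varepsilon,\qquad X_0=\sum_{s\in S}w_sX_s+v\zeta,\qquad b=\sum_{s\in S}w_s>1,\tag{6}$$

with $\beta_s>0$, $v>0$ and $\|w\|_2^2+v^2=1$. There are $p$ observed variables. The variables $\varepsilon$, $\zeta$ and all covariates other than the proxy $X_0$ are independent standard normal. The inequality $b>1$ is the failure of irrepresentability.

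**Theorem 3** *In model (6), let $n\le p^{1-c}$ and $|S|\le p/2$. All parameters may depend on $p$. Fit $B$ lassos, each with its own nonnegative observation weights and positive penalty, chosen independently of the data. The probability that some fit has $\hat\beta_s>0$ for all $s\in S$ and $\hat\beta_0=0$ is at most*

$$B\,(n/p)^{(1-o(1))(b-1)^2/v^2}+o(1).$$

For fixed $b$ and $v$, subpolynomially many fits can therefore vote against the proxy only by dropping a true variable or reversing its sign. Penalties selected from a deterministic grid are covered by multiplying $B$ by the grid size.

The theorem also explains why a condition beyond bounded eigenvalues appears in Theorem 2. Take $w_s=(2|S|)^{-1/2}$ and $v^2=1/2$. The design eigenvalues lie in $[1-2^{-1/2},1+2^{-1/2}]$, yet $(b-1)^2/v^2\sim|S|$ as $|S|\to\infty$. No polynomial number of fits then contains a sign-correct one that omits the proxy.

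## 4 Illustrations

### 4.1 The Critical Exponent for the Lasso

Take (6) with fixed $S,\beta,w,v$, with $K=1$ and penalty $a\delta$. Here $Q=\Gamma$ and $\sigma=1$. Proposition 1 applies, and we take $n$ as in Assumption 4.

For an independent null covariate, $\rho_j(g)=(|g_j|-a)_+$, so $m_j(t)=a+t$. For bounded $g$ and large $p$, the coordinates of $U(g)$ in $S$ are positive. Eliminating them from (2) shows that the proxy has $U_0(g)=0$ exactly when $|g_0-w^\top g_S-ab|\le a$. The functional $g_0-w^\top g_S$ has dual norm $v$, so $m_0(t)=\{t-a(b-1)/v\}_+$. Hence

$$\gamma_*\to\big[\max\{a(b-1)/v,\ 1-a\}\big]^2 .$$

For the design of Zhao and Yu [23], where $w=(2/3,2/3)$ and $v=1/3$, the limit is $\max(a,1-a)^2$. A larger penalty removes noise variables but makes the proxy harder to vote out.

### 4.2 A Network on Which a Fixed Cutoff Fails

Take $p/4$ independent copies of the module $(Y,X_0,X_1,X_2)$ with the Zhao–Yu design and $\beta_1=\beta_2=\beta$. Fit the symmetric PL with $R=V$ and $K=1$. Each module has five true edges and one null edge, $j=\{Y,X_0\}$. Let $E$ be the true edge set.

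As $\beta\to0$, the edges at $Y$ decouple in $Q$ from the other edges of the module. Their submatrix tends to the covariance of $(X_0,X_1,X_2)$ plus the diagonal matrix of their conditional variances. These variances equal $1/5$ for $X_1$ and $X_2$. Therefore

$$Q_{jE}Q_{EE}^{-1}\operatorname{sign}(\theta_E^*)\to\frac{4/3}{6/5}=\frac{10}{9}>1 .$$

Fix a small $\beta$. The optimality conditions then force $U_j(0)$ to be a nonzero constant for large $p$.

By Theorem 1 and Lemma 2 below, a rule with exponent zero keeps each such edge with probability tending to one. The "95 of 100" rule thus has false discovery proportion at least $1/6-o_P(1)$. By Theorem 2, unanimity over a sufficiently large polynomial number of the same fits recovers the graph exactly.

## 5 Conclusion and Discussion

Bootstrap voting can replace irrepresentability in high dimensions, with no screening step and no change to the estimator. Its effect is governed by the single exponent $\gamma$, whose critical value is given by (4). A selection frequency near 100% does not by itself separate a true edge from one created by shrinkage bias.

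The results concern scalar sufficient statistics and equal class sizes. Theorems 1 and 2 require short-range information and penalties of order $\sqrt{\log p/n}$. They determine exponents rather than finite-sample constants, and they leave the boundary $\gamma=\gamma_*$ open.

## Appendix: Proofs

All constants are uniform over $a\in\mathcal A$.

### A.1 Locality of the Quadratic Problem

The vector $z(g)=-Q\{U(g)-\vartheta\}-g$ is a subgradient of $P$ at $U(g)$. Following Minty's parametrization [15], put $T(g)=U(g)+z(g)$. Then $U=\operatorname{prox}_P(T)$, and $T$ is a bijection with inverse

$$g=-Q\{\operatorname{prox}_P(T)-\vartheta\}-\{T-\operatorname{prox}_P(T)\}.\tag{7}$$

This inverse is $C$-Lipschitz in the Euclidean norm. For a block $e$, define

$$\|x\|_{(e)}=\max_f\ \exp\{-\kappa h(e,f)/2\}\,\|x_f\|_2 .$$

By Assumption 3, a ball of fixed radius contains boundedly many blocks. The same holds for nodes, since $h(\{r,s\},\{r,s'\})\le\operatorname{dist}(s,s')$ for $r\in R$.

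**Lemma 1**

(a) *$\|U_e(g)-U_e(g')\|_2+\|T_e(g)-T_e(g')\|_2\le C\|g-g'\|_{(e)}$.*

(b) *$\|U(g)-\vartheta\|_\infty\le C(1+\|g\|_\infty)$.*

(c) *Fix $C_1,\eta>0$. Suppose $\|g\|_\infty\le C_1$, and each node lies in at most $C_1D$ pairs with $\|g_e\|_2>\underline a-\eta$. Then each node lies in $O(D)$ pairs with $\|T_e(g)\|_2\ge\underline a$. On every other pair, $U_e(g)=0$ and $z_e(g)$ is interior to the subdifferential at zero.*

*Proof* (a) Let $x=U(g)-U(g')$. Monotonicity of the subdifferential in each block gives

$$\langle x_f,(Qx)_f+g_f-g'_f\rangle\le0 .$$

We use exponential weights as in Combes and Thomas [4]. Let $W$ multiply block $f$ by $\exp\{-\kappa h(e,f)\}$. Assumption 3 and the Schur test give $\|WQW^{-1}-Q\|_{\rm op}\le\mu/2$. Summing the inequalities with the squared weights yields

$$\tfrac\mu2\|Wx\|_2^2\le\langle Wx,WQx\rangle\le\|Wx\|_2\,\|W(g-g')\|_2 .$$

Also $\|W(g-g')\|_2\le C\|g-g'\|_{(e)}$ by Assumption 3. Since $T(g)-T(g')=x-Qx-(g-g')$, and block $e$ has weight one, (a) follows.

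(b) Choose $z^*\in\partial P(\vartheta)$. Its entries are bounded and $U(-z^*)=\vartheta$. Apply (a).

(c) Let $\mathcal H$ consist of the singletons, the true edges, and the pairs with $\|g_e\|_2>\underline a-\eta$. Set $g'=-z^*$ on $\mathcal H$ and $g'=g$ elsewhere.

The subdifferential of a pair penalty at zero is $a_1\mathbb B_\infty+a_2\mathbb B_2$, where $\mathbb B_\infty,\mathbb B_2$ are unit balls. It contains $\underline a\,\mathbb B_2$. Hence $U(g')=\vartheta$, and $T_e(g')=-g_e$ off $\mathcal H$. By (a), $\|T_e(g)\|_2<\underline a$ whenever $h(e,\mathcal H)$ exceeds a constant $H$.

If $e\ni r$ is within distance $H$ of $f\in\mathcal H$, then $f$ contains a node within distance $H$ of $r$. There are $O(D)$ such $f$, and each accounts for boundedly many $e$. The last claim follows from $U=\operatorname{prox}_P(T)$. ∎

**Lemma 2** *Let $j=(e,k)$. Then (3) holds, and*

$$|\rho_j(g)-\rho_j(g')|\le C\|g-g'\|_{(e)}.$$

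*For every small $\eta>0$ and every $g$, there is $y$ with $|y|_\Gamma\le\rho_j(g)+C\eta$ such that $U_j(g')=0$ whenever $\|g'-g-y\|_{(e)}\le\eta$.*

*Proof* Let $s\in\mathbb R^K$ be $T_e$ soft-thresholded coordinatewise at $a_1$. Then $U_e=s(1-a_2/\|s\|_2)_+$. So $U_j=0$ exactly when $T_e$ lies in

$$\mathcal S=\{x:|x_k|\le a_1\}\cup(a_1\mathbb B_\infty+a_2\mathbb B_2).$$

Changing only block $e$ of $T$ and using (7) gives

$$\rho_j(g)\le C\operatorname{dist}(T_e(g),\mathcal S).\tag{8}$$

If $U_j\neq0$, this distance is at most

$$\min\{|s_k|,\|s\|_2-a_2\}=\min\Big\{|U_j|+\frac{a_2|U_j|}{\|U_e\|_2},\ \|U_e\|_2\Big\}\le|U_j|+\sqrt{a_2|U_j|}.$$

This is the upper bound in (3). The lower bound follows from Lemma 1(a).

Let $y_0$ attain $\rho_j(g)$. By Lemma 1(a) and (8), $\rho_j(g'+y_0)\le C\|g-g'\|_{(e)}$. Thus $\rho_j(g')\le\rho_j(g)+C\|g-g'\|_{(e)}$, and symmetry gives the Lipschitz bound.

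Finally, for small $\eta'$, every point of $\mathcal S$ is within $C\eta'$ of the center of a ball of radius $\eta'$ contained in $\mathcal S$. In the slab, multiply coordinate $k$ by $1-\eta'/a_1$. In the second set, which is bounded, convex and contains $a_1\mathbb B_2$, multiply the whole vector by this factor.

Move $T_e(g+y_0)$ to such a center and define $g+y$ by (7). Taking $\eta'$ to be a large constant multiple of $\eta$ and applying Lemma 1(a) proves the last claim. ∎

### A.2 Concentration and Gaussian Approximation

Let $Z=(1,(\bar X_s)_{s\ne r})$ be the regressor vector of a node $r$ in a given class. Let $\epsilon_r=X_r-A_r'(\phi_r^*)$ be its residual, which is sub-exponential. For every fixed $A$, the following hold with probability at least $1-p^{-A}$ over the data and one resample. The constants depend on $A$.

- **(E1)** All centered observations and residuals are at most $C\log p$ in absolute value.
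- **(E2)** The sample and resample averages of the entries of $\xi$, $ZZ^\top$ and $A_r''(\phi_r^*)ZZ^\top$ are within $C\delta$ of their population expectations.
- **(E3)** Within each class, the sample average of $\xi\xi^\top$ is entrywise within $C\delta$ of its expectation.

Statement (E1) is a union bound. Each variable in (E2) and (E3) is dominated by a bounded sum of products of at most four sub-exponential factors. So is the square of each variable in (E2). Truncation and Bernstein's inequality bound their sample deviations by $C(\delta+\log^5p/n)\le C\delta$. In particular, the conditional variances in (E2) are bounded, and Bernstein's inequality applies to the resample as well.

We use the following case of Theorem 1.1 of Zaitsev [22]. Let $S$ be a sum of independent centered vectors in $\mathbb R^m$, each of norm at most $\beta$. Let $N$ be centered Gaussian with the same covariance. For every Borel set $\mathcal B$, with $\epsilon$-neighborhood $\mathcal B^\epsilon$,

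$$\mathbb P(S\in\mathcal B)\le\mathbb P(N\in\mathcal B^\epsilon)+C_m\exp(-c_m\epsilon/\beta).$$

The same holds with $S$ and $N$ exchanged.

Put $g^\circ=\nabla L^\circ(\theta^*)/\delta$ and $\epsilon_p=(\log p)^{-3/2}$. From now on, $N\sim\mathcal N(0,\Gamma/(2\log p))$.

**Lemma 3** *Fix $A$ and $m$. For large $p$, every set $I$ of at most $m$ coordinates, and every Borel set $\mathcal B$,*

$$\mathbb P(\hat g_I\in\mathcal B)\le\mathbb P(N_I\in\mathcal B^{\epsilon_p})+p^{-A},$$

*and the same holds with $\hat g$ and $N$ exchanged. Outside a data event of probability $p^{-A}$, both inequalities hold, for all $I$ and $\mathcal B$, for the conditional law of $g^\circ-\hat g$.*

*Proof* Truncate each $\xi_I$ at norm $C\log^2p$. For large $C$, this changes the sum with probability at most $p^{-A-1}$. It changes the mean and covariance of $\xi_I$ by at most $1/n$.

Given data satisfying (E1)–(E3), $g^\circ-\hat g$ is also a sum of independent centered vectors, under either resampling scheme. In both cases the summands on $I$ have norm at most

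$$C\log^2p/(n\delta)\le C(\log p)^{-7/2},$$

and the covariance is $\{\Gamma_{II}+O(\delta)\}/(2\log p)$.

Zaitsev's error at distance $\epsilon_p/2$ is $C\exp(-c\log^2p)$. Couple the resulting Gaussian with $N_I$ through the square roots of their covariances. They differ by $O(\delta)=o(\epsilon_p)$ outside an event of probability $p^{-A-1}$. ∎

Write $|x|_I=(x_I^\top\Gamma_{II}^{-1}x_I)^{1/2}$, so that $|x|_I\le|x|_\Gamma$. The *lift* $\tilde x=\Gamma_{\cdot I}\Gamma_{II}^{-1}x_I$ agrees with $x$ on $I$ and has $|\tilde x|_\Gamma=|x|_I$.

The density of $N_I$ is proportional to $p^{-|x|_I^2}$. Therefore, for fixed $\eta>0$ and large $p$, uniformly over bounded $|I|$, $t\ge0$ and $|x|_\Gamma$,

$$\mathbb P(|\hat g|_I\ge t)\le p^{-t^2+o(1)},\qquad \mathbb P(\|(\hat g-x)_I\|_2\le\eta)\ge p^{-(|x|_\Gamma+C\eta)^2}.\tag{9}$$

The constant $C$ does not depend on $|I|$. The same bounds hold conditionally for $g^\circ-\hat g$.

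Given $C_1$ and $\eta$, let $I_e$ contain the coordinates of all blocks within a sufficiently large constant distance of $e$. Then

$$\|x\|_\infty\le C_1,\quad \|x_{I_e}\|_2\le\eta\quad\Longrightarrow\quad\|x\|_{(e)}\le\eta.\tag{10}$$

The sets $I_e$ have bounded size, and each coordinate belongs to boundedly many of them. By (9), (10) and (E2), $\|\hat g\|_{(e)}\to0$ in probability for any deterministic sequence of blocks $e$.

### A.3 Linearization of the Resampled Fit

**Lemma 4** *Fix $A$. With probability at least $1-p^{-A}$ over the data and one resample, $\|g^\circ\|_\infty\le C$, and for every $a\in\mathcal A$ the resampled problem has the unique solution*

$$\hat\theta^\circ=\delta\,U(g^\circ+q),\qquad\|q\|_\infty\le C(\log p)^{-3}.$$

*The same holds for the original fit, with $\hat g$ in place of $g^\circ$.*

*Proof* *Step 1: few large scores at each node.* Choose $0<\eta<\underline a/2$ so that

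$$\frac{(\underline a-2\eta)^2}{2(\sigma^2+\eta)}>\frac{\underline a^2}{2\sigma^2}-\frac{\epsilon_0}2 .$$

There is a finite set of unit vectors $\omega\in\mathbb R^K$ such that $\|x\|_2>\underline a-\eta$ implies $\omega^\top x>\underline a-2\eta$ for one of them. Fix one such $\omega$, a node $r$ and an integer $m$.

Call distinct pairs $e,f$ *separated* if $|\omega^\top\Gamma_{ef}\omega|\le\eta/m$. Since $\Gamma\preceq CI$, each pair is separated from all but boundedly many others. For $m$ mutually separated pairs, $\sum_e\omega^\top\xi_e$ has variance at most $m(\sigma^2+\eta)$.

Apply Lemma 3, with a sufficiently large error exponent, first to $g^\circ-\hat g$ and then to $\hat g$. This compares $g^\circ$ with the sum of two independent copies of $N$. The Gaussian tail bound gives

$$\mathbb P\big(\omega^\top g_e^\circ>\underline a-2\eta\text{ for all $m$ pairs}\big)\le2\big(Dp^{-1-\epsilon_0/2}\big)^m .$$

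The expected number of such ordered $m$-tuples at $r$ is at most $2D^mp^{-m\epsilon_0/2}$. If more than $D+C_m$ pairs at $r$ exceed the level, greedy selection produces at least $D^m$ tuples. By Markov's inequality, this has probability at most $2p^{-m\epsilon_0/2}$.

Take $m$ large and sum over $r$ and $\omega$. Together with (E2), this shows that Lemma 1(c) applies, with $\eta/2$ in place of $\eta$, to every $g^\circ+q$ with $\|q\|_\infty\le\eta/(2\sqrt K)$.

*Step 2: a fixed point.* For such $q$, put $x=U(g^\circ+q)-\vartheta$. By Lemma 1, $x$ has bounded entries and $O(D)$ nonzero entries in each node regression. The natural parameters at $\theta^*+\delta x$ therefore move by $O(D\delta\log p)=o(1)$.

If $x'$ is the part of $x$ in one regression, (E2) bounds the resample average of $(x'^\top Z)^2$ by $C(D+\delta D^2)\le CD$. Taylor's theorem now gives

$$\nabla L^\circ(\theta^*+\delta x)/\delta=g^\circ+Qx+\Phi(q),\qquad\|\Phi(q)\|_\infty\le CD\delta\log p\le C(\log p)^{-3}.$$

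The continuous map $\Phi$ sends the cube of admissible $q$ into itself. By Brouwer's theorem it has a fixed point. At that point, the optimality conditions of (2) at $g^\circ+q$ are those of the resampled problem (1).

*Step 3: uniqueness.* By strict convexity of the $A_r$, all minimizers have the same natural parameters at the resampled points. They therefore have the same gradient. By Lemma 1(c), the difference $x$ of two minimizers has $O(D)$ nonzero entries per regression. Hence, by (E2),

$$0=x^\top\nabla^2L^\circ(\theta^*)x\ge(\mu-CD\delta)\|x\|_2^2,$$

and $x=0$. The proof for the original sample uses one copy of $N$ in Step 1. ∎

### A.4 Proof of Theorem 1

Lemmas 2 and 4, together with Lemma 1(a), give the last two claims.

For the first claim, apply Lemma 4 with exponent $A+2$ and use Markov's inequality. With probability tending to one over the data, $\|\hat g\|_\infty\le C$ and the conclusion of Lemma 4 fails with conditional probability at most $p^{-A-1}$. Call a resample *good* if that conclusion holds.

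Fix a small $\eta$. For $j=(e,k)$, write $\rho=\rho_j(\hat g)$ and $y^\circ=g^\circ-\hat g$. Take $I=I_e$ as in (10), with $C_1$ sufficiently large.

*Upper bound on $\pi_j$.* Suppose the resample is good and $\hat\theta_j^\circ=0$. Then $\rho_j(\hat g+y^\circ+q)=0$. If $|y^\circ|_I\le\sqrt A$, its lift $\tilde y$ has bounded entries, so (10) gives $\|y^\circ+q-\tilde y\|_{(e)}\le\eta$. By Lemma 2, $\rho_j(\hat g+\tilde y)\le C\eta$, and hence $|y^\circ|_I\ge\rho-C\eta$. Now (9) gives

$$\pi_j\le p^{-A-1}+p^{-(\min\{\rho,\sqrt A\}-C\eta)_+^2+o(1)}.$$

*Lower bound on $\pi_j$.* This is needed only if $\rho\le\sqrt A$. Take $y$ from Lemma 2 at $g=\hat g$. If the resample is good and $\|(y^\circ-y)_I\|_2\le\eta/2$, then $\|y^\circ+q-y\|_{(e)}\le\eta$, so $\hat\theta^\circ_j=0$. By (9),

$$\pi_j\ge p^{-(\rho+C\eta)^2}-p^{-A-1}.$$

Both bounds hold simultaneously in $j$ and $a$. Since $\eta$ is arbitrary, the theorem follows. ∎

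### A.5 Proof of Theorem 2

Given the data, the number of fits that omit $j$ is binomial with parameters $B$ and $\pi_j$. The Markov and Chernoff inequalities give

$$\mathbb P^\circ(j\text{ dropped})\le\frac{B\pi_j}{\tau+1},\qquad \mathbb P^\circ(j\text{ kept})\le \exp(-B\pi_j/8)\ \text{ if }B\pi_j\ge2\tau.\tag{11}$$

*True edges and part 1.* With probability tending to one, $\|U(\hat g)-\vartheta\|_\infty\le C$ for all $a$, by Lemma 1(b). If $C_0$ is large, (3) and (5) give $\rho_j(\hat g)^2\ge\gamma+4$ for every non-null $j$. By Theorem 1 and (11), each such $j$ is dropped with probability at most $p^{-4+o(1)}$. There are at most $Kp^2$ coordinates, so with probability tending to one no true edge is lost.

On the same event, (3) bounds $\rho_j(\hat g)^2$ by a constant $\gamma_0$ for all null $j$. If $\gamma>\gamma_0$, then $B\pi_j\ge p^c(\tau+1)$ for all of them. By (11), all are dropped with probability tending to one. Theorem 1 is uniform in $a$, so $a$ may depend on the data.

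*Bounds on $\gamma_*$.* The function $\rho_j$ is 1-Lipschitz for $|\cdot|_\Gamma$. Moving a point towards the origin shows that

$$m_j(t-\eta)\le\{m_j(t)-\eta\}_+,\qquad0\le\eta\le t.\tag{12}$$

For $t<\rho_j(0)$ we have $m_j(t)=0$, which gives the lower bound on $\gamma_*$. For null $j$ we have $m_j(t)\ge t-\rho_j(0)\ge t-C$, which gives the upper bound.

In the rest of the proof, $t=\sqrt\gamma$.

*Above the threshold.* Choose $\eta>0$ with $t-4\eta>\sqrt{\gamma_*}$ for large $p$. Then $F(t-4\eta)<1$, so $m_j(t-4\eta)>0$ for every null $j$. By (12), $m_j(t-2\eta)\ge m_j(t-4\eta)+2\eta$. Therefore

$$F(t-2\eta)\le p^{-4\eta^2}.$$

Suppose $\|\hat g\|_\infty\le C$ and $\rho_j(\hat g)>t-\eta$. Take $I=I_e$ with a sufficiently large radius. If $|\hat g|_I\le2$, then (10) and Lemma 2 show that the lift of $\hat g$ has $\rho_j>t-2\eta$. In all cases,

$$|\hat g|_I\ge\min\{2,m_j(t-2\eta)\}.$$

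By (9), this occurs for some null $j$ with probability at most $p^{o(1)}\{F(t-2\eta)+Kp^{-2}\}\to0$. So all null coordinates have $\rho_j(\hat g)\le t-\eta$ with probability tending to one. Theorem 1 and (11) show that all are dropped.

*Below the threshold.* Choose $\eta>0$ with $t+5\eta<\sqrt{\gamma_*}$ for large $p$. Write $m_j=m_j(t+5\eta)$, so that $\sum_{j\ \rm null}p^{-m_j^2}\ge1$.

It suffices to find, with probability tending to one, a null $j$ with $\rho_j(\hat g)\ge t+\eta$. By Theorem 1 and (11), that coordinate is dropped with conditional probability at most $p^{-\eta^2+o(1)}$.

If some null $j$ has $m_j\le2\eta$, then $\rho_j(0)\ge t+3\eta$. Lemma 2 and $\|\hat g\|_{(e)}=o_P(1)$ finish this case.

Otherwise, let $\mathcal J$ be the set of null coordinates with $2\eta<m_j\le2$. Then $\sum_{\mathcal J}p^{-m_j^2}\ge1/2$ for large $p$. By (12), choose $x^j$ with

$$\rho_j(x^j)>t+3\eta,\qquad|x^j|_\Gamma\le m_j-3\eta/2 .$$

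For a small fixed $\eta'$, choose $I_e$ by (10) at accuracy $\eta'$, and set

$$\mathcal E_j=\{\|(\hat g-x^j)_{I_e}\|_2\le\eta'\}.$$

On $\mathcal E_j\cap\{\|\hat g\|_\infty\le C\}$, Lemma 2 gives $\rho_j(\hat g)\ge t+\eta$. By (9),

$$\mathbb P(\mathcal E_j)\ge p^{-(m_j-\eta)^2}\ge p^{\eta^2-m_j^2}.$$

The number of these events that occur therefore has mean $\nu\ge p^{\eta^2}/2$.

Call $j$ and $j'$ separated if all entries of $\Gamma$ between their coordinate sets are at most $\log^{-2}p$ in absolute value. The two sets are then disjoint. Since $\Gamma\preceq CI$, each $j$ is separated from all but $O(\log^4p)$ others.

For separated $j,j'$, the joint density of the two subvectors of $N$ is $1+o(1)$ times the product of their densities, uniformly on bounded sets. Also, changing the radius of one of our balls by $O(\epsilon_p)$ changes its Gaussian probability by a factor $1+o(1)$. To see this, dilate about its center and use $\epsilon_p\log p\to0$.

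Each $\mathbb P(\mathcal E_j)$ is at least $p^{-4}$. Lemma 3 with $A=9$ therefore gives, uniformly over separated pairs,

$$\mathbb P(\mathcal E_j\cap\mathcal E_{j'})\le(1+o(1))\,\mathbb P(\mathcal E_j)\mathbb P(\mathcal E_{j'}).$$

The count has variance at most $o(\nu^2)+C\nu\log^4p=o(\nu^2)$. By Chebyshev's inequality, it is positive with probability tending to one. ∎

### A.6 Proof of Theorem 3

We combine the quotient property of Gaussian matrices [20] with a conditioning argument of the kind used by Wainwright [19]. Here $X_s$ and $\zeta$ denote columns in $\mathbb R^n$.

At least $p/3$ columns are independent null Gaussian vectors. Choose $t$ so that a standard normal variable exceeds $t$ with probability $n\log^2p/p$. Then $t^2=(2-o(1))\log(p/n)$.

For a fixed unit vector $z$, all these columns satisfy $X_s^\top z\le t$ with probability at most $\exp(-n\log^2p/3)$. The unit sphere has a $1/p$-net of size at most $(3p)^n$. All column norms are at most $p$ with probability tending to one. Hence, with probability tending to one, the independent null columns satisfy

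$$\max_s X_s^\top z\ge(t-1)\|z\|_2\qquad\text{for all }z\in\mathbb R^n.\tag{13}$$

Consider one fit, with loss $\frac12\sum_i\omega_i(\text{residual}_i)^2$ and penalty $\lambda$. Solve it with $X_0$ removed, and put $z_i=\omega_i\,\text{residual}_i/\lambda$. This vector is unique and does not depend on $\zeta$. Optimality gives $|X_s^\top z|\le1$ for $s\ne0$. So $\|z\|_2\le1/(t-1)$ on the event (13).

Suppose the full fit has $\hat\beta_0=0$ and is positive on $S$. Then it also solves the reduced problem, so $X_s^\top z=1$ for $s\in S$, and

$$1\ge X_0^\top z=b+v\,\zeta^\top z .$$

Condition on the weights, the penalty, $Y$ and all covariates other than $X_0$. On (13), the last inequality has probability at most

$$\exp\{-(b-1)^2(t-1)^2/(2v^2)\}.$$

A union bound over the $B$ fits completes the proof. ∎

### A.7 Proof of Proposition 1

By truncation, exponential decay of covariances extends to functions with bounded fourth moments, at a possibly smaller rate. Each residual $\epsilon_r$ and each $A_r''(\phi_r^*)$ depends on boundedly many nodes near $r$.

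Within a class, $\xi_{\{r\}}=-\epsilon_r$ and $\xi_{\{r,s\}}=-\epsilon_r\bar X_s-\epsilon_s\bar X_r$, where $\epsilon_s=0$ for $s\notin R$. Define also $M_{\{r\}}=\bar X_r$ and $M_{\{r,s\}}=\bar X_r\bar X_s$.

Let $h(e,f)=H>0$. We may assume that some $s\in e$ is at distance $H$ from $f$. Then either all of $e$ is at distance at least $H/2$ from $f$, or $s$ is at distance at least $H/2$ from every other node of $e\cup f$. In the second case, each term of $\xi_e$ and $M_e$ has a centered factor located near $s$. In both cases, $\Gamma_{ef}$ and $\operatorname{Cov}(M_e,M_f)$ are at most $C\exp(-cH)$.

A nonzero off-diagonal entry of $Q$ has the form $\mathbb E[A_r''(\phi_r^*)Z_sZ_{s'}]$ with $r\in e\cap f$. The distant node contributes a centered factor, so the same bound holds for $Q_{ef}$.

The growth condition on nodes gives $\max_e\sum_f\exp\{-th(e,f)\}\le4C_{t/2}^2$ for all $t>0$. By the Schur test, $Q$, $\Gamma$, $\operatorname{Cov}(M)$ and $\operatorname{Cov}(X^{(k)})$ have bounded operator norms. The second sum in Assumption 3 is $O(\kappa)$ as $\kappa\to0$. That assumption therefore holds for small $\kappa$.

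It remains to bound $\Gamma$ from below. Conditioning on all nodes except $r$, for each $r\in R$ in turn, gives $\operatorname{Cov}(-x^\top\xi,\,x^\top M)=x^\top Qx$. By the Cauchy–Schwarz inequality,

$$x^\top\Gamma x\ge\frac{(x^\top Qx)^2}{\operatorname{Var}(x^\top M)}\ge c\|x\|_2^2 .\qquad∎$$

## References

1. Bach FR (2008) Bolasso: model consistent Lasso estimation through the bootstrap. In: ICML, pp 33–40
2. Bach FR (2009) Model-consistent sparse estimation through the bootstrap. arXiv:0901.3202
3. Chen S, Witten DM, Shojaie A (2015) Selection and estimation for mixed graphical models. Biometrika 102(1):47–64
4. Combes JM, Thomas L (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Commun Math Phys 34:251–270
5. Danaher P, Wang P, Witten DM (2014) The joint graphical lasso for inverse covariance estimation across multiple classes. J R Stat Soc Ser B 76(2):373–397
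6. Efron B, Tibshirani R (1998) The problem of regions. Ann Stat 26(5):1687–1718
7. Ji P, Jin J (2012) UPS delivers optimal phase diagram in high-dimensional variable selection. Ann Stat 40(1):73–103
8. Lee JD, Hastie TJ (2015) Learning the structure of mixed graphical models. J Comput Graph Stat 24(1):230–253
9. Li S, Hsu L, Peng J, Wang P (2013) Bootstrap inference for network construction with an application to a breast cancer microarray study. Ann Appl Stat 7(1):391–417
10. Liu Q, Zhang Y (2023) Integrative structural learning of mixed graphical models via pseudo-likelihood. Stat Biosci. https://doi.org/10.1007/s12561-023-09367-9
11. Loh P-L, Wainwright MJ (2017) Support recovery without incoherence: a case for nonconvex regularization. Ann Stat 45(6):2455–2482
12. Lyu Z, Kolar M, Aragam B (2026) Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822
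13. Meinshausen N, Bühlmann P (2010) Stability selection. J R Stat Soc Ser B 72(4):417–473
14. Meinshausen N, Yu B (2009) Lasso-type recovery of sparse representations for high-dimensional data. Ann Stat 37(1):246–270
15. Minty GJ (1962) Monotone (nonlinear) operators in Hilbert space. Duke Math J 29(3):341–346
16. Nouraie M, Zhu H, Muller S (2026) 2D stability selection: design jittering to exclude correlated irrelevant variables. arXiv:2605.02205
17. Obuchi T, Kabashima Y (2019) Semi-analytic resampling in Lasso. J Mach Learn Res 20(70):1–33
18. Shah RD, Samworth RJ (2013) Variable selection with error control: another look at stability selection. J R Stat Soc Ser B 75(1):55–80
19. Wainwright MJ (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). IEEE Trans Inf Theory 55(5):2183–2202
20. Wojtaszczyk P (2010) Stability and instance optimality for Gaussian measurements in compressed sensing. Found Comput Math 10:1–13
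21. Yang E, Baker Y, Ravikumar P, Allen G, Liu Z (2014) Mixed graphical models via exponential families. In: AISTATS, pp 1042–1050
22. Zaitsev AYu (1987) On the Gaussian approximation of convolutions under multidimensional analogues of S.N. Bernstein's inequality conditions. Probab Theory Relat Fields 74:535–566
23. Zhao P, Yu B (2006) On model selection consistency of Lasso. J Mach Learn Res 7:2541–2563
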